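# Super-resolution at a Fixed Noise Level and the Attainable Cramér–Rao Bound for Multi-snapshot Spectral Estimation with Ergodic Amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of locating $S$ point sources from $L$ snapshots of a uniform array with $M>S$ sensors in white Gaussian noise. The array and the noise level are fixed, $L\to\infty$, and the amplitudes follow an unknown stationary ergodic law with a finite, nonsingular second moment matrix.

For a fixed support we determine the exact local minimax error. It is the deterministic Cramér–Rao bound with the amplitude covariance replaced by the covariance $\Gamma$ of the optimally denoised amplitudes. One explicit estimator attains it for every such law. The bound improves on the stochastic Cramér–Rao bound unless the amplitudes are white circular Gaussian. It equals the deterministic bound at every noise level exactly when the amplitudes have zero entropy.

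The analysis extends to sources that collide as $L$ grows, provided that $\Gamma$ is nonsingular at the limiting support. This holds, for instance, for uncorrelated sources with linearly independent spectra. Clumps of up to $\lambda$ sources are then located with the optimal error $\mathrm{SRF}^{\lambda-1}/\sqrt L$ as soon as $L\gg\mathrm{SRF}^{2\lambda}$, where SRF is the super-resolution factor. Earlier guarantees of this order need a noise level $O(\mathrm{SRF}^{1-\lambda})$. In contrast, for uncorrelated sources whose sample covariance converges at the rate $L^{-1/2}$, every estimator based on the empirical covariance matrix, including MUSIC and ESPRIT, needs $L\gg\mathrm{SRF}^{4\lambda-2}$.

## I. Introduction

### A. Problem formulation and motivation

A uniform array of $M$ sensors observes $S<M$ point sources with locations $\Omega=(\omega_1,\dots,\omega_S)$ on the torus $\mathbb R/\mathbb Z$. It records the snapshots
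$$
y_t=\Phi x_t+e_t\in\mathbb C^M,\qquad t=1,\dots,L. \tag{1.1}
$$
The columns of $\Phi=\Phi(\Omega)$ are $\phi(\omega_j)$, where $\phi(\omega)=(e^{-2\pi ik\omega})_{k=0}^{M-1}$. The amplitudes $x_t\in\mathbb C^S$ are unknown, and $e_t$ is noise of standard deviation $\nu$. The goal is to estimate $\Omega$. If $\Delta$ is its minimum separation, the super-resolution factor is $\mathrm{SRF}=1/((M-1)\Delta)$.

Let $\Psi$ have columns $\phi'(\omega_j)$, and let $Q$ be the orthogonal projection onto the orthogonal complement of the range of $\Phi$. For a positive semidefinite $S\times S$ matrix $\Gamma$, set
$$
F_L(\Omega,\Gamma):=\frac{2L}{\nu^2}\,\mathrm{Re}\big((\Psi^*Q\Psi)\odot\Gamma^T\big). \tag{1.2}
$$
If $X$ is the amplitude covariance matrix, then $F_L(\Omega,X)^{-1}$ is the deterministic Cramér–Rao bound (CRB) of Stoica and Nehorai [4].

Li, Zhu, Gao and Liao [1] considered supports made of separated clumps with up to $\lambda$ points each. For large $L$, they bounded the error of ESPRIT by a multiple of $\mathrm{SRF}^{\lambda-1}\nu/\sqrt L$. For equispaced clumps, they derived a lower bound of the same order from the deterministic CRB. Their upper bound assumes
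$$
\nu\le\sigma_S(\Phi)\sqrt{\lambda_S(X)}, \tag{1.3}
$$
where $\sigma_S$ and $\lambda_S$ denote the smallest singular value and eigenvalue. The right side is of order $\mathrm{SRF}^{1-\lambda}$ and does not grow with $L$. For a given instrument, (1.3) therefore fails once the sources are close enough, however many snapshots are taken.

This leaves two questions. *How far can additional snapshots push the resolution when the noise level is fixed? Can the CRB be attained when the amplitudes are unknown, and if not, what replaces it?* We show that the answers depend on more of the amplitudes than their covariance.

### B. Main results

Throughout, $M$, $S$ and $\nu$ are fixed, the noise is white Gaussian, and $L\to\infty$. The amplitudes follow a stationary ergodic law with finite $X\succ0$. We assume no mixing, no density and no independence between sources. The key quantity is the *denoised covariance* $\Gamma$. It is the covariance of the conditional mean of one amplitude vector given all past and future snapshots.

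(a) **The attainable bound.** For a fixed support, the exact local minimax covariance is $F_L(\Omega,\Gamma)^{-1}$ (Theorems 4.1 and 6.1). The upper bound is achieved by an explicit estimator that knows neither $\nu$ nor the amplitude law, and it holds for each typical amplitude sequence. The lower bound covers biased estimators, even those that know the law up to a linear mixing.

Both theorems allow colliding sources, down to the resolution limit, if $\Gamma\succ0$ at the limiting support. The two bounds then have the same order. They have the same constant under a continuity condition, which holds for all i.i.d. amplitudes.

(b) **The classical bounds are the extreme cases.** For a fixed support, the stochastic CRB is the true limit if and only if the amplitudes are i.i.d. circular Gaussian. The deterministic CRB is the true limit at every noise level if and only if the amplitude process has zero entropy (Theorem 6.2).

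(c) **Super-resolution without condition (1.3).** Suppose that the clumps shrink and that $\Gamma\succ0$ in the limit. Then the optimal error is of order
$$
\mathrm{SRF}^{\lambda-1}/\sqrt L\qquad\text{whenever } L/\mathrm{SRF}^{2\lambda}\to\infty,
$$
and this number of snapshots is necessary for resolution (Theorem 5.2). The condition on $\Gamma$ does not depend on $\nu$, and Lemma 5.1 verifies it in common models. If $X$ is diagonal and is approached at the rate $L^{-1/2}$, estimators based on the empirical covariance matrix need $L/\mathrm{SRF}^{4\lambda-2}\to\infty$.

For example, take a clump of three independent i.i.d. QPSK sources with different powers. The snapshot threshold of our estimator is $\mathrm{SRF}^{6}$, while that of MUSIC and ESPRIT is at least $\mathrm{SRF}^{10}$.

### C. Comparison and connection to other works

The best bound for multi-snapshot ESPRIT that we know is due to Huang and Liu [2, Theorem 3.3]. They weaken the snapshot requirement of [1] and keep condition (1.3). Without that condition, their argument gives the power $\mathrm{SRF}^{2\lambda-2}$. Yang's bound [3] allows any noise level and has the power $\mathrm{SRF}^{3\lambda-3}$. These results are nonasymptotic and track the dependence on $M$, which ours do not.

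For fixed $M$, deterministic maximum likelihood does not attain the deterministic CRB [4]. Stochastic maximum likelihood, weighted subspace fitting and MODE attain the larger stochastic CRB, and their asymptotic errors depend on the amplitudes only through $X$ [5], [6], [7]. Other bounds are known for specified modulations [8], for elliptical data [9], and under coherence constraints [10]. Temporal correlation [11], higher cumulants [12] and derivatives of the characteristic function [13] have all been used for direction finding. Our estimator belongs to this instrumental variable tradition. It combines Stein's identity [17], a growing family of characteristic function moments [16], and MODE [7].

Model (1.1) is an errors-in-variables model. For independent latent variables and a fixed parameter, Bickel and Ritov [14] and van der Vaart [15] showed that the efficient score in such models involves the conditional mean of the latent variable. For i.i.d. amplitudes and a fixed support, our formula is the one their theory predicts. The new points are the treatment of arbitrary ergodic amplitudes, the validity for colliding sources, and consequences (b) and (c).

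Our lower bound needs the overlap of two posterior samples to concentrate. In high-dimensional inference this is usually proved after averaging over a perturbation of the channel [18]. Lemma 8.2 proves it for every ergodic process and every nonsingular Gaussian channel. The recovery of zero-entropy signals from noise is due to Furstenberg [19]. Moment matching, used in Theorem 5.2, is a standard tool for super-resolution lower bounds [20].

### D. Organization

Section II states the assumptions and defines $\Gamma$. Section III constructs an empirical substitute for it, and Section IV analyzes the resulting estimator. Section V treats separated clumps. Section VI gives the lower bound and compares it with the classical CRBs. Section VII discusses limitations, and Section VIII contains the proofs.

### E. Notation

We write $\preceq$ for the semidefinite order and $\odot$ for the entrywise product. Covariances are uncentered second moment matrices. Supports are vectors in $\mathbb R^S$, read modulo one. The matching distance $\mathrm{md}$ is the largest location error under the best permutation. In $\hat\Omega-\Omega$, each $\omega_j$ is paired with the nearest estimated point.

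The symbol $\tilde O(a_L)$ means $O_P(a_L\log^cL)$ for some constant $c$. Constants never depend on $L$. For a finitely supported sequence of vectors $u=(u_s)_{s\in\mathbb Z}$, we set $\chi_u(y):=\exp(2i\,\mathrm{Re}\sum_su_s^*y_s)$.

## II. Assumptions and covariance matrices

**Assumption 2.1** (Model assumptions). Fix $2\le S<M$ and $\nu>0$.

(a) The $e_t$ are i.i.d. $CN(0,\nu^2I_M)$ and independent of the amplitudes.

(b) $\xi=(\xi_t)_{t\in\mathbb Z}$ is a stationary ergodic process in $\mathbb C^S$, and $X:=\mathbb E\xi_0\xi_0^*$ is finite and positive definite.

(c) The support $\Omega=\Omega_L$ consists of $S$ distinct points. It converges to a vector $\Omega_\infty$, whose entries may coincide.

The support is the same in all $L$ snapshots. Letting it depend on $L$ allows us to study the resolution limit. As in [1], the amplitudes in our upper bound are deterministic. The process $\xi$ only describes their long-run statistics.

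**Definition 2.2.** Amplitudes $x_1,\dots,x_L$, which may depend on $L$, are *typical for $\xi$* if $L^{-1}\sum_t\|x_t\|^2\to\operatorname{tr}X$ and
$$
\frac1L\sum_{t=1}^{L-k}f(x_t,\dots,x_{t+k})\to\mathbb Ef(\xi_0,\dots,\xi_k)
$$
for all $k$ and all bounded continuous $f$.

By uniform integrability, the limit then holds for continuous $f$ of at most quadratic growth. In particular, $\hat X:=L^{-1}\sum_tx_tx_t^*\to X$. Almost every path of $\xi$ is typical. If $B_L\to B$, then $B_L\xi_t$ is almost surely typical for $B\xi$. Deterministic signals are covered too. For example, $x_{t,j}=\alpha_je^{2\pi if_jt}$, with distinct frequencies and $\alpha_j\ne0$, is typical for a process generated by a rotation.

**Definition 2.3** (Denoised covariance). For $G\succeq0$, let
$$
\eta_t:=G^{1/2}\xi_t+n_t,\qquad \hat\xi_t:=\mathbb E\big[\xi_t\mid(\eta_s)_{s\in\mathbb Z}\big],\qquad \Gamma(G):=\mathbb E\hat\xi_0\hat\xi_0^*, \tag{2.1}
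$$
where the $n_t$ are i.i.d. $CN(0,I_S)$ and independent of $\xi$. With $\Phi_\infty:=\Phi(\Omega_\infty)$ and $G_\infty:=\nu^{-2}\Phi_\infty^*\Phi_\infty$, set
$$
\Gamma:=\Gamma(G_\infty),\qquad
\Gamma^+:=\begin{cases}\Gamma&\text{if $\Omega_L$ does not depend on $L$},\\ \lim_{\gamma\downarrow0}\Gamma(G_\infty+\gamma I)&\text{otherwise.}\end{cases}
$$

Observing $\Phi\xi_t+e_t$ is equivalent to observing $\eta_t$ with $G=\nu^{-2}\Phi^*\Phi$. If $G\preceq G'$, the observations for $G$ can be simulated from those for $G'$ by applying a contraction and adding independent noise. Hence $\Gamma(G)$ is monotone, the limit above exists, and $\Gamma\preceq\Gamma^+\preceq X$.

**Lemma 2.4.** We have $\Gamma^+=\Gamma$ if the $\xi_t$ are i.i.d., or if $\xi$ is a centered circular Gaussian process with a spectral density.

To describe the geometry of the support, put
$$
z_j:=e^{-2\pi i\omega_j},\qquad \kappa_j:=\prod_{k\ne j}|z_j-z_k|,\qquad \delta_j:=\min_{k\ne j}|z_j-z_k|.
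$$

**Assumption 2.5.** (a) $\Gamma\succ0$. (b) $\sqrt L\,\min_j\kappa_j\delta_j\to\infty$.

Both parts hold automatically for a fixed support; see (6.1) for part (a). The error at $\omega_j$ will be of order $1/(\kappa_j\sqrt L)$. Part (b) thus asks only that it be small compared with the distance to the nearest source.

## III. The denoised covariance and its empirical estimation

### A. Instruments

Suppose that we had a sequence $g_t$ correlated with the amplitudes and uncorrelated with the noise. Then $L^{-1}\sum_ty_tg_t^*$ would lie in the range of $\Phi$, up to an error of order $L^{-1/2}$.

We build $g_t$ from Fourier features of the snapshots near time $t$. These are correlated with $e_t$, but the correlation is given exactly by Stein's identity:
$$
\mathbb E\big[(e_t+i\nu^2a)\exp(-2i\,\mathrm{Re}\,a^*e_t)\big]=0,\qquad a\in\mathbb C^M. \tag{3.1}
$$

Fix a list $u^1,u^2,\dots$ that contains every finitely supported sequence with entries in $(\mathbb Q+i\mathbb Q)^M$. By inserting copies of the zero sequence, arrange that $u^k$ is supported in $[-k,k]$ and that $\sum_s\|u^k_s\|\le k$. Let $K:=\lceil\log L\rceil$ and
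$$
\hat Y:=\frac1L\sum_{t=1}^Ly_ty_t^*,\qquad \hat\nu^2:=\lambda_{\min}(\hat Y),\qquad \tilde Y:=\hat Y-\hat\nu^2I.
$$
For $K<t\le L-K$, define $g_t\in\mathbb C^K$ by
$$
g_{t,k}:=\exp\Big(2i\,\mathrm{Re}\sum_s(u_s^k)^*\tilde Yy_{t+s}\Big). \tag{3.2}
$$
Sums that involve $g_t$ always run over this range of $t$. Let $\hat N\in\mathbb C^{M\times K}$ have columns
$$
\hat N_k:=\frac1L\sum_t\big(y_t+i\hat\nu^2\tilde Yu_0^k\big)\overline{g_{t,k}},
$$
and set
$$
\hat H:=\frac1L\sum_tg_tg_t^*+\frac1KI,\qquad \hat W:=\hat N\hat H^{-1}\hat N^*. \tag{3.3}
$$
The matrix $\hat W$ plays the role of $\Phi\Gamma\Phi^*$. For fixed $M$, it is computed in $O(L\log^2L)$ operations.

### B. A perturbation expansion

**Lemma 3.1.** Suppose that Assumption 2.1 holds and that the amplitudes are typical for $\xi$. Then
$$
\hat W=(\Phi\tilde C+\tilde E)(\Phi\tilde C+\tilde E)^*,\qquad \|\tilde E\|_F=\tilde O(L^{-1/2}),
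$$
for some random $\tilde C\in\mathbb C^{S\times K}$ and $\tilde E\in\mathbb C^{M\times K}$. Moreover, there are deterministic matrices $0\preceq\Gamma_{2,L}\preceq\Gamma_{1,L}\preceq\hat X$ with the following properties.

(a) $\tilde C\tilde C^*=\Gamma_{1,L}+o_P(1)$, and every limit point of $\Gamma_{1,L}$ is $\succeq\Gamma$.

(b) $\sqrt L\,Q\tilde E\tilde C^*=\nu\,\Xi_L\Gamma_{2,L}^{1/2}+o_P(1)$. Here $\Xi_L$ has the law of $Q\Xi$, where $\Xi\in\mathbb C^{M\times S}$ has i.i.d. $CN(0,1)$ entries.

No negative power of $\sigma_S(\Phi)$ appears in these error terms. This is why (1.3) will not be needed.

## IV. Stability of denoised MODE

### A. The estimator

Let $\mathcal P$ be the real vector space of polynomials $p(z)=\sum_{k=0}^Sp_kz^k$ with $p_k=\overline{p_{S-k}}$, with the Euclidean norm on coefficients. Define the Toeplitz matrix $T(p)\in\mathbb C^{(M-S)\times M}$ by $(T(p)b)_m=\sum_kp_kb_{m+k}$. It has full row rank when $p\ne0$. We apply the two-step MODE procedure [7] to $\hat W$.

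**Algorithm 1** (Denoised MODE). *Input:* the snapshots and $S$.

1. Form $\hat W$ as in (3.3).
2. Let $\tilde p$ minimize $\operatorname{tr}\big(T(p)\hat WT(p)^*\big)$ over unit vectors $p\in\mathcal P$.
3. With $V:=(T(\tilde p)T(\tilde p)^*)^{-1}$, let $\hat p$ minimize $\operatorname{tr}\big(VT(p)\hat WT(p)^*\big)$ over unit vectors $p\in\mathcal P$.
4. Output $\hat\omega_j=-\arg(\hat z_j)/(2\pi)$, where the $\hat z_j$ are the roots of $\hat p$. If $\deg\hat p<S$, the output is arbitrary.

Steps 2 and 3 are real symmetric eigenvalue problems of size $S+1$.

### B. Error of the estimator

**Theorem 4.1.** Suppose that Assumptions 2.1 and 2.5 hold and that the amplitudes are typical for $\xi$. Let $\hat\Omega$ be the output of Algorithm 1. Then the sequence
$$
F_L(\Omega_L,\Gamma)^{1/2}\,(\hat\Omega-\Omega_L)
$$
is tight, and each of its limit laws is $N(0,\Sigma)$ for some $\Sigma\preceq I_S$. Moreover, for every $j$,
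$$
\hat\omega_j-\omega_j=O_P\Big(\frac1{\kappa_j\sqrt L}\Big)=o_P(\delta_j).
$$

The only randomness here is the noise. No clump structure is assumed, and the divergence in Assumption 2.5(b) may be arbitrarily slow.

## V. Super-resolution at a fixed noise level

### A. The denoised covariance of collapsed clumps

Partition $\{1,\dots,S\}$ into clumps $\Lambda_1,\dots,\Lambda_R$, the largest of which has $\lambda\ge2$ elements. Fix distinct centers $\theta_r$ on the torus, and real offsets $\tau_j$ that are distinct within each clump. Define the support $\Omega(\epsilon,\tau)$ by
$$
\omega_j=\theta_r+\epsilon\tau_j,\qquad j\in\Lambda_r.
$$
Let $\epsilon=\epsilon_L\to0$, so that $\mathrm{SRF}\asymp1/\epsilon$. In the limit the array sees only the *clump sums* $\sum_{j\in\Lambda_r}\xi_{t,j}$.

**Lemma 5.1.** Under Assumption 2.1, $\Gamma\succ0$ in this model if and only if there is no $c\ne0$ for which $c^*\xi_0$ has conditional mean zero given all clump sums at all times. This holds in each of the following cases.

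(a) $\mathbb E\xi_{0,j}\overline{\xi_{t,k}}=0$ for all $t$ and all $j\ne k$, and within each clump the sequences $t\mapsto\mathbb E\xi_{0,j}\overline{\xi_{t,j}}$ are linearly independent.

(b) $\xi_{0,j}=\alpha_jb_j$, where $b_1,\dots,b_S$ are i.i.d., bounded, centered and not identically zero, and the $|\alpha_j|>0$ are distinct within each clump.

Case (a) includes tones with distinct frequencies and independent AR(1) sources with distinct coefficients. Case (b) includes PSK or QAM sources with a common constellation and distinct powers.

### B. Optimal rate and number of snapshots

For $\beta>0$, let $\mathcal M_\beta$ be the family of models with support $\Omega(\epsilon,\tau')$ and random amplitudes $x_t=B\xi_t$, where $\|\tau'-\tau\|_\infty\le\beta$ and $\|B-I\|_2\le\beta$. For an estimator $\tilde\Omega$, write
$$
\mathcal E_L(\tilde\Omega,a):=\sup_{\mathcal M_\beta}\mathbb P\big(\mathrm{md}(\tilde\Omega,\Omega(\epsilon,\tau'))\ge a\big).
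$$

**Theorem 5.2.** Suppose that Assumption 2.1 holds, that $\epsilon\to0$, and that $\beta>0$ is fixed and sufficiently small. There is $c>0$ such that the following hold.

(a) If $\Gamma\succ0$ and $L\epsilon^{2\lambda}\to\infty$, then Algorithm 1 satisfies
$$
\lim_{C\to\infty}\limsup_{L\to\infty}\ \mathcal E_L\Big(\hat\Omega,\ C\frac{\epsilon^{1-\lambda}}{\sqrt L}\Big)=0.
$$

(b) Every estimator satisfies
$$
\liminf_{L\to\infty}\ \mathcal E_L\Big(\tilde\Omega,\ c\min\Big\{\epsilon,\frac{\epsilon^{1-\lambda}}{\sqrt L}\Big\}\Big)\ge\frac14.
$$

(c) Suppose that $X$ is diagonal and that $L^{-1}\sum_{t=1}^L\xi_t\xi_t^*=X+O_P(L^{-1/2})$. Then every estimator that uses the data only through $\hat Y$ satisfies
$$
\liminf_{L\to\infty}\ \mathcal E_L\Big(\tilde\Omega,\ c\min\Big\{\epsilon,\frac{\epsilon^{2-2\lambda}}{\sqrt L}\Big\}\Big)\ge\frac14.
$$

Say that an estimator *resolves* the sources if its error is $o_P(\Delta)$, uniformly over $\mathcal M_\beta$. When $\Gamma\succ0$, parts (a) and (b) show that resolution is possible if and only if $L/\mathrm{SRF}^{2\lambda}\to\infty$.

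Part (c) applies to MUSIC, ESPRIT, ordinary MODE, and the deterministic and stochastic maximum likelihood estimators. Under its hypotheses, all of them need $L/\mathrm{SRF}^{4\lambda-2}\to\infty$. So the optimality of ESPRIT found in [1] under (1.3) does not persist at a fixed noise level.

For i.i.d. circular Gaussian amplitudes, $\hat Y$ is a sufficient statistic. If $X$ is diagonal, (c) then applies to all estimators. Hence the hypothesis $\Gamma\succ0$ cannot be removed from (a).

## VI. The attainable Cramér–Rao bound

### A. Background

For a fixed support, the stochastic CRB [5], [6] is $F_L(\Omega,\Gamma_{\rm lin})^{-1}$, where
$$
\Gamma_{\rm lin}:=X\Phi^*(\Phi X\Phi^*+\nu^2I)^{-1}\Phi X.
$$
This is the covariance of the best linear estimate of $\xi_0$ from the single snapshot $\Phi\xi_0+e_0$. Conditional expectation projects onto a larger space, so
$$
0\prec\Gamma_{\rm lin}\preceq\Gamma\preceq X. \tag{6.1}
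$$

### B. New lower bound and optimality of denoised MODE

A *loss* is a bounded continuous function $\ell:\mathbb R^S\to[0,\infty)$ whose sublevel sets are convex and symmetric. Let $Z\sim N(0,I_S)$.

**Theorem 6.1.** Suppose that Assumptions 2.1 and 2.5 hold. Set $F_L:=F_L(\Omega_L,\Gamma^+)$ and $\Omega_{L,h}:=\Omega_L+F_L^{-1/2}h$ for $h\in\mathbb R^S$. There are matrices $B_{L,h}$, tending to $I$ uniformly for bounded $h$, with the following properties. Let $\mathbb E_{L,h}$ refer to the model with support $\Omega_{L,h}$ and amplitudes $x_t=B_{L,h}\xi_t$, and let $\ell$ be any loss.

(a) Every $\mathbb R^S$-valued estimator $\tilde\Omega$, even one that knows $\nu$, $\Omega_L$ and the law of $\xi$, satisfies
$$
\lim_{r\to\infty}\liminf_{L\to\infty}\sup_{\|h\|\le r}\mathbb E_{L,h}\,\ell\big(F_L^{1/2}(\tilde\Omega-\Omega_{L,h})\big)\ge\mathbb E\ell(Z).
$$

(b) If $\Gamma^+=\Gamma$, then for every $r$ Algorithm 1 satisfies
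$$
\limsup_{L\to\infty}\sup_{\|h\|\le r}\mathbb E_{L,h}\,\ell\big(F_L^{1/2}(\hat\Omega-\Omega_{L,h})\big)\le\mathbb E\ell(Z).
$$

Thus $F_L(\Omega_L,\Gamma)^{-1}$ is the exact limit for every fixed support. It is also exact for colliding supports in the cases of Lemma 2.4. In the remaining cases, Theorems 4.1 and 6.1(a) differ by at most a constant factor, since $0\prec\Gamma\preceq\Gamma^+\preceq X$.

The amplitudes used in part (a) are almost surely typical for $\xi$. The lower bound therefore concerns the same class of sequences as Theorem 4.1.

### C. Comparison with the classical CRBs

The Kolmogorov–Sinai entropy of $\xi$ is the supremum, over finite measurable partitions of $\mathbb C^S$, of the entropy rate of the quantized process.

**Theorem 6.2.** Suppose that Assumption 2.1 holds with a fixed support. Then
$$
F_L(\Omega,X)^{-1}\preceq F_L(\Omega,\Gamma)^{-1}\preceq F_L(\Omega,\Gamma_{\rm lin})^{-1}.
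$$

(a) Equality holds on the right if and only if the $\xi_t$ are i.i.d. $CN(0,X)$.

(b) Equality holds on the left for every $\nu>0$ if and only if $\xi$ has zero entropy. If it holds for one value of $\nu$, then the entropy is at most $\log\det(I+\nu^{-2}\Phi X\Phi^*)$.

For instance, periodic and quasi-periodic amplitudes have zero entropy. For them Algorithm 1 attains the deterministic CRB, with its exact constant, without being told that they have any structure.

## VII. Conclusion and discussion

The covariance that governs multi-snapshot spectral estimation is that of the denoised amplitudes. When a clump collapses, linear processing of one snapshot recovers a single combination of its amplitudes, and $\Gamma_{\rm lin}$ loses rank. Nonlinear or temporal processing of the same clump sum can correlate with every combination. The array then supplies its own reference signals, and the exponent $\lambda-1$ survives at any fixed noise level.

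Our results have several limitations. They are asymptotic, with $M$, $S$ and $\nu$ fixed and $S$ known. We give no rate of convergence, and the features in (3.2) were chosen for universality, not for small samples. Gaussianity of the noise is used in (3.1). The lower bounds treat a linear mixing of the amplitudes as unknown, so they do not apply to an estimator that is promised exactly independent sources. Finally, we have not determined the optimal rate when $\Gamma$ is singular, or the exact constant when $\Gamma^+\ne\Gamma$.

## VIII. Proofs

### A. Proof of Lemma 2.4

It suffices to show that $\Gamma(G)$ is continuous. In the i.i.d. case, let $\mathsf g$ be the density of $CN(0,I_S)$, and set
$$
p_G(a):=\mathbb E\,\mathsf g(a-G^{1/2}\xi_0),\qquad m_G(a):=\mathbb E\,\xi_0\,\mathsf g(a-G^{1/2}\xi_0).
$$
Then $\Gamma(G)=\int m_Gm_G^*/p_G$, and the integrand is continuous in $G$. By Cauchy–Schwarz, its norm is at most $\mathbb E\|\xi_0\|^2\mathsf g(a-G^{1/2}\xi_0)$. This majorant is continuous in $G$ and has the constant integral $\operatorname{tr}X$. The generalized dominated convergence theorem applies.

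In the Gaussian case with spectral density $f$, the Wiener filter gives
$$
\Gamma(G)=\int_0^1 fG^{1/2}(I+G^{1/2}fG^{1/2})^{-1}G^{1/2}f.
$$
The integrand is continuous in $G$ and lies between $0$ and $f$, so dominated convergence applies. ∎

### B. Proof of Lemma 3.1

*Step 1: decomposition.* Let $Y:=\Phi\hat X\Phi^*$, so that $QY=0$. A second moment computation gives $\hat Y=Y+\nu^2I+O_P(L^{-1/2})$. Since $Y$ is singular, Weyl's inequality yields
$$
\hat\nu^2-\nu^2=O_P(L^{-1/2}),\qquad \tilde Y-Y=O_P(L^{-1/2}). \tag{8.1}
$$
For Hermitian $Y'$, let $g_t(Y')$ be (3.2) with $Y'$ in place of $\tilde Y$. Define
$$
C(Y'):=\frac1L\sum_tx_tg_t(Y')^*,\qquad H(Y'):=\frac1L\sum_tg_t(Y')g_t(Y')^*+\frac1KI,
$$
and let $E(Y')$ have columns $L^{-1}\sum_t(e_t+i\nu^2Y'u_0^k)\overline{g_{t,k}(Y')}$. Then
$$
\hat N=\Phi C(\tilde Y)+E(\tilde Y)+E_0,
$$
where $E_0$ has columns $i(\hat\nu^2-\nu^2)\tilde Yu_0^k\,L^{-1}\sum_t\overline{g_{t,k}}$. By (8.1) and $QY=0$, we have $E_0=\tilde O(L^{-1/2})$ and $QE_0=\tilde O(L^{-1})$. Put
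$$
\tilde C:=C(\tilde Y)\hat H^{-1/2},\qquad \tilde E:=(E(\tilde Y)+E_0)\hat H^{-1/2}.
$$
This gives the stated factorization of $\hat W$.

*Step 2: replacing $\tilde Y$ by $Y$.* By (3.1), each summand of $E(Y')$ has mean zero for every deterministic $Y'$. Differentiating under the expectation, so do its first derivatives in $Y'$.

At $Y'=Y$, these summands and derivatives have second moments at most a constant times $K^c(1+\sum_{|s|\le K}\|x_{t+s}\|^2)$. Summands whose times differ by more than $2K$ are independent. Hence $E(Y)$ and its first derivatives are $\tilde O(L^{-1/2})$.

On $\|Y'-Y\|_2\le1$, the second derivatives of $E$ are bounded by a constant times
$$
K^c\big(1+\max_{t\le L}\|e_t\|\big)\Big(1+\frac1L\sum_{t=1}^L\|y_t\|^2\Big)=\tilde O(1).
$$
Taylor's formula and (8.1) give
$$
E(\tilde Y)=E(Y)+\tilde O(L^{-1}). \tag{8.2}
$$

Let $\bar C:=\mathbb EC(Y)$ and $\bar H:=\mathbb EH(Y)$. The same variance bound shows that $C(Y)-\bar C$ and $H(Y)-\bar H$ are $\tilde O(L^{-1/2})$. The first derivatives of $C$ and $H$ are $\tilde O(1)$, uniformly in $Y'$. Therefore
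$$
C(\tilde Y)=\bar C+\tilde O(L^{-1/2}),\qquad \hat H^{-1}=\bar H^{-1}+\tilde O(L^{-1/2}), \tag{8.3}
$$
where we used $\hat H,\bar H\succeq K^{-1}I$. The same lower bound and (8.2) give $\|\tilde E\|_F=\tilde O(L^{-1/2})$.

*Step 3: part (a).* Set $\Gamma_{1,L}:=\bar C\bar H^{-1}\bar C^*$. By (8.3), $\tilde C\tilde C^*=\Gamma_{1,L}+o_P(1)$. For $c\in\mathbb C^S$,
$$
c^*\Gamma_{1,L}c=\max_{b\in\mathbb C^K}\Big\{\frac1L\sum_t\mathbb E\Big[2\,\mathrm{Re}\big(c^*x_t\,\overline{b^*g_t(Y)}\big)-|b^*g_t(Y)|^2\Big]-\frac{\|b\|^2}K\Big\}.
$$
Each expectation is at most $|c^*x_t|^2$, so $\Gamma_{1,L}\preceq\hat X$.

Now fix a finitely supported $b$. Each expectation is a continuous function, of linear growth, of a block of amplitudes of fixed length. It is Lipschitz in $(Y,\Phi)$, with a constant that grows at most quadratically in that block. We may therefore replace $(Y,\Phi)$ by the limit $(Y_\infty,\Phi_\infty)$, where $Y_\infty:=\Phi_\infty X\Phi_\infty^*$. The omitted times near $1$ and $L$ contribute $O(\sqrt{K/L})$.

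With $y^\infty_t:=\Phi_\infty\xi_t+e_t$, typicality gives
$$
\liminf_{L\to\infty}c^*\Gamma_{1,L}c\ \ge\ \sup_f\ \mathbb E\big[2\,\mathrm{Re}(c^*\xi_0\bar f)-|f|^2\big], \tag{8.4}
$$
where $f$ ranges over the linear span of the variables $\chi_{u^k}(Y_\infty y^\infty)$.

Let $\mathcal F$ be the $\sigma$-field generated by $(Y_\infty y_s^\infty)_{s\in\mathbb Z}$. By uniqueness of Fourier transforms and martingale convergence, this span is dense in $L^2(\mathcal F)$. The right side of (8.4) thus equals $\mathbb E|\mathbb E[c^*\xi_0\mid\mathcal F]|^2$.

Since $X\succ0$, the kernel of $Y_\infty$ is the orthogonal complement of the range of $\Phi_\infty$. The component of $y^\infty$ in this kernel is independent of $\xi$ and $\mathcal F$ jointly. So the right side of (8.4) equals $c^*\Gamma c$, which proves (a).

*Step 4: part (b).* Let $\hat x_t:=\bar C\bar H^{-1}g_t(Y)$. By (8.2), (8.3) and $QY=0$,
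$$
Q\tilde E\tilde C^*=\frac1L\sum_tQe_t\hat x_t^*+\tilde O(L^{-1}).
$$
The $\hat x_t$ depend on the noise only through the vectors $(I-Q)e_s$. They are therefore independent of all the $Qe_s$. Conditioning on them and using the polar decomposition of the matrix with columns $\hat x_t$, we obtain
$$
\frac1{\sqrt L}\sum_tQe_t\hat x_t^*=\nu\,\Xi_L\Big(\frac1L\sum_t\hat x_t\hat x_t^*\Big)^{1/2},
$$
where $\Xi_L$ has the law of $Q\Xi$. Finally, $L^{-1}\sum_t\hat x_t\hat x_t^*=\Gamma_{2,L}+o_P(1)$, where
$$
\Gamma_{2,L}:=\bar C\bar H^{-1}(\bar H-K^{-1}I)\bar H^{-1}\bar C^*
$$
lies between $0$ and $\Gamma_{1,L}$. ∎

### C. Preparation and proof of Theorem 4.1

For $p\in\mathcal P$, the function $f_p(\omega):=e^{\pi iS\omega}p(e^{-2\pi i\omega})$ is real. Let $v(p):=(f_p(\omega_j))_j\in\mathbb R^S$. Let $p_\Omega\in\mathcal P$ be the unit vector with
$$
f_{p_\Omega}(\omega)=c_\Omega\prod_j2\sin\pi(\omega-\omega_j),\qquad c_\Omega>0.
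$$
Both $p_\Omega$ and $c_\Omega$ are continuous in $\Omega\in\mathbb R^S$, also where entries coincide. Put $d_j:=f_{p_\Omega}'(\omega_j)$ and $D:=\operatorname{diag}(d_j)$. Then $|d_j|=2\pi c_\Omega\kappa_j\asymp\kappa_j$.

We have $T(p)\phi(\omega)=f_p(\omega)a(\omega)$, where $a(\omega):=e^{-\pi iS\omega}(e^{-2\pi im\omega})_{m=0}^{M-S-1}$. Let $A$ have columns $a(\omega_j)$, and set $T_0:=T(p_\Omega)$ and $V_0:=(T_0T_0^*)^{-1}$. The kernel of $T_0$ is the range of $\Phi$. Hence
$$
T(p)\Phi=A\operatorname{diag}(v(p)),\qquad T_0\Psi=AD,\qquad Q=T_0^*V_0T_0. \tag{8.5}
$$

Define $J(V,\Gamma'):=\mathrm{Re}\big((A^*VA)\odot\Gamma'^T\big)$. For real $w$,
$$
w^TJ(V,\Gamma')w=\big\|V^{1/2}A\operatorname{diag}(w)\Gamma'^{1/2}\big\|_F^2\ \ge\ \lambda_{\min}(V)\lambda_{\min}(\Gamma')\|w\|^2. \tag{8.6}
$$
The matrix $J$ is linear and monotone in $\Gamma'$. By (8.5),
$$
F_L(\Omega,\Gamma')=\frac{2L}{\nu^2}\,D\,J(V_0,\Gamma')\,D. \tag{8.7}
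$$
By compactness, $T(p)T(p)^*$ is bounded above and below on the unit sphere of $\mathcal P$. The matrices $A$, $T_0$ and $V_0$ converge as $L\to\infty$. All the ill-conditioning of the problem is thus contained in $D$.

Let $l_1,\dots,l_S$ be the Lagrange polynomials for the nodes $z_j$, and let $\kappa:=\min_j\kappa_j$. The coefficients of $l_k$ are $O(1/\kappa)$.

**Lemma 8.1.** Under Assumptions 2.1(c) and 2.5(b), we have $\sqrt L\kappa\ge L^{1/(2S)}$ for large $L$, and the following hold.

(a) Let $\omega=\omega_j+s/(\sqrt Ld_j)$ and $z=e^{-2\pi i\omega}$. Uniformly for bounded real $s$,
$$
|z-z_j|=o(\delta_j),\qquad \sqrt Lf_{p_\Omega}(\omega)=s+o(1),\qquad l_j(z)\to1,\qquad l_k(z)\to0\quad(k\ne j).
$$

(b) For each $w\in\mathbb R^S$ there is $q\in\mathcal P$ with $v(q)=w$ and $\|q\|=O(\|w\|/\kappa)$. Every unit vector $p\in\mathcal P$ is within $O(\|v(p)\|/\kappa)$ of $p_\Omega$ or $-p_\Omega$.

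(c) Suppose that $p\in\mathcal P$, $p-p_\Omega\to0$ and $v(p)=O(L^{-1/2})$. Then, for large $L$, the roots of $p$ are $e^{-2\pi i\hat\omega_j}$, where the $\hat\omega_j$ are real and
$$
\sqrt L\,d_j(\hat\omega_j-\omega_j)=-\sqrt L\,v_j(p)+o(1).
$$

*Proof.* Since $\kappa_j\ge\delta_j^{S-1}$, for large $L$ we have $\kappa_j^{S/(S-1)}\ge\kappa_j\delta_j\ge L^{-1/2}$. This gives the first claim.

(a) We have $|z-z_j|=O(1/(\sqrt L\kappa_j))=o(\delta_j)$. So replacing $\omega_j$ by $\omega$ multiplies each $z_j-z_k$ and each $\sin\pi(\omega_j-\omega_k)$, $k\ne j$, by $1+o(1)$. This proves the statements on $f_{p_\Omega}$ and $l_j$. For $k\ne j$ we have $|z-z_k|\ge\delta_k/2$ for large $L$, so
$$
|l_k(z)|=\frac{\prod_m|z-z_m|}{|z-z_k|\,\kappa_k}=O\Big(\frac1{\sqrt L\,\delta_k\kappa_k}\Big)\to0.
$$

(b) Let $q^0:=\sum_ke^{-\pi iS\omega_k}w_kl_k$, and let $q$ have coefficients $(q^0_k+\overline{q^0_{S-k}})/2$. Then $q\in\mathcal P$ and $f_q=\mathrm{Re}f_{q^0}$, so $v(q)=w$. If $w=v(p)$, then $p-q$ vanishes at all nodes and is a real multiple of $p_\Omega$. The modulus of this multiple is within $\|q\|$ of one.

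(c) Write $p=\alpha p_\Omega+\sum_kp(z_k)l_k$ with $\alpha\in\mathbb C$. The sum tends to zero, so $\alpha\to1$. For $\omega$ as in (a), it follows that
$$
\sqrt Lf_p(\omega)=s+\sqrt L\,v_j(p)+o(1),
$$
uniformly for bounded $s$. Since $f_p$ is real, it has a zero with $s=-\sqrt Lv_j(p)+o(1)$. By (a), these $S$ zeros give distinct roots, and hence all the roots. ∎

*Proof of Theorem 4.1.* Along any subsequence, pass to a further one on which $\Gamma_{1,L}\to\Gamma_1$ and $\Gamma_{2,L}\to\Gamma_2$. Then $\Gamma_2\preceq\Gamma_1$ and $0\prec\Gamma\preceq\Gamma_1$. By Lemma 3.1 and (8.5), both criteria in Algorithm 1 have the form
$$
\mathcal R(p)=\big\|V^{1/2}\big(A\operatorname{diag}(v(p))\tilde C+T(p)\tilde E\big)\big\|_F^2,
$$
with $V=I$ in step 2.

A minimizer $p$ satisfies $\mathcal R(p)\le\mathcal R(p_\Omega)=\tilde O(L^{-1})$. By the triangle inequality, (8.6) and Lemma 8.1(b), after a change of sign,
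$$
v(p)=\tilde O(L^{-1/2}),\qquad p-p_\Omega=\tilde O(L^{-1/(2S)}). \tag{8.8}
$$
Applied to $\tilde p$, this shows that the weight in step 3 is $V=V_0+\tilde O(L^{-1/(2S)})$.

From now on use this weight. Let $p$ be any random unit vector satisfying (8.8), and put $w:=\sqrt Lv(p)$. Expanding the square gives
$$
L\big(\mathcal R(p)-\mathcal R(p_\Omega)\big)=w^T\hat Jw+2w^T\zeta+\tilde O(L^{-1/(2S)}), \tag{8.9}
$$
where
$$
\hat J:=J(V,\tilde C\tilde C^*),\qquad \zeta_j:=\sqrt L\,\mathrm{Re}\big(A^*V_0T_0\tilde E\tilde C^*\big)_{jj}.
$$
The remainder comes from replacing $VT(p)$ by $V_0T_0$ in the cross term, and $T(p)$ by $T_0$ in the term quadratic in $\tilde E$.

Let $J_0$, $J_1$ and $J_2$ be the limits of $J(V_0,\cdot)$ at $\Gamma$, $\Gamma_1$ and $\Gamma_2$. Then $\hat J\to J_1\succ0$ in probability. Since $T_0=T_0Q$, Lemma 3.1(b) and (8.6) show that $\zeta$ converges in law to $N(0,\tfrac{\nu^2}2J_2)$.

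Put $w_*:=-\hat J^{-1}\zeta=O_P(1)$. By Lemma 8.1(b), choose $q$ with $v(q)=w_*/\sqrt L$. The unit vector $(p_\Omega+q)/\|p_\Omega+q\|$ satisfies (8.8) and has $w=w_*+o_P(1)$. Comparing it with the minimizer $\hat p$ in (8.9) gives
$$
\big(\sqrt Lv(\hat p)-w_*\big)^T\hat J\big(\sqrt Lv(\hat p)-w_*\big)\le o_P(1).
$$
Lemma 8.1(c) now yields
$$
\sqrt L\,D(\hat\Omega-\Omega_L)=\hat J^{-1}\zeta+o_P(1)\ \Longrightarrow\ N\Big(0,\frac{\nu^2}2J_1^{-1}J_2J_1^{-1}\Big).
$$
This proves the bound on each $\hat\omega_j-\omega_j$. Moreover, $J_1^{-1}J_2J_1^{-1}\preceq J_1^{-1}\preceq J_0^{-1}$.

By (8.7), $F_L(\Omega_L,\Gamma)^{1/2}=O_L\,(2L/\nu^2)^{1/2}J(V_0,\Gamma)^{1/2}D$ for some orthogonal matrix $O_L$. Passing to a subsequence on which $O_L$ converges completes the proof. ∎

### D. Proof of Lemma 5.1

We have $c^*\Gamma c=0$ if and only if $\mathbb E[c^*\xi_0\,\chi_u(y^\infty)]=0$ for all $u$. Also,
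$$
\mathbb E[c^*\xi_0\,\chi_u(y^\infty)]=e^{-\nu^2\sum_s\|u_s\|^2}\,\mathbb E[c^*\xi_0\,\chi_u(\Phi_\infty\xi)]. \tag{8.10}
$$
The vectors $\phi(\theta_r)$ are linearly independent, so $\Phi_\infty\xi$ generates the same $\sigma$-field as the clump sums. This proves the criterion. Now suppose that $c^*\xi_0$ has conditional mean zero, and fix a clump $\Lambda$.

(a) Correlating with the sum over $\Lambda$ at time $t$ gives $\sum_{j\in\Lambda}\bar c_j\,\mathbb E\xi_{0,j}\overline{\xi_{t,j}}=0$ for all $t$. Hence $c$ vanishes on $\Lambda$.

(b) For small $u\in\mathbb C$, let
$$
\varphi(u):=\mathbb Ee^{2i\mathrm{Re}(\bar ub_1)},\qquad m(u):=\mathbb E\big[b_1e^{2i\mathrm{Re}(\bar ub_1)}\big]/\varphi(u).
$$
Testing against characters of the sum over $\Lambda$ at time zero gives
$$
\sum_{j\in\Lambda}\bar c_j\alpha_j\,m(\bar\alpha_ju)=0\qquad\text{near }u=0. \tag{8.11}
$$

The real analytic function $m$ is not a polynomial. Indeed, for real $s$,
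$$
\frac d{ds}\log\varphi(su)=i\bar u\,m(su)+iu\,\overline{m(-su)}.
$$
If $m$ were a polynomial, each $\mathrm{Re}(\bar ub_1)$ would have finitely many nonzero cumulants. By Marcinkiewicz's theorem [22], such a variable is Gaussian or constant. Being bounded and centered, it would vanish for every $u$, contrary to assumption.

So the homogeneous part $m_n$ of degree $n$ is nonzero for infinitely many $n$. Equation (8.11) holds with $m_n$ in place of $m$. On $|u|=1$, its $j$th term has maximum modulus $|c_j||\alpha_j|^{n+1}\max_{|u|=1}|m_n(u)|$. If $c$ did not vanish on $\Lambda$, the term with the largest $|\alpha_j|$ among those with $c_j\ne0$ would dominate for large $n$. This is a contradiction. ∎

### E. Proof of Theorem 5.2

*Part (a).* By (8.10), $\Gamma\succ0$ means that finitely many of the vectors $\mathbb E[\xi_0\chi_u(\Phi_\infty\xi)]$ span $\mathbb C^S$. This property persists when $\xi$ is replaced by $B\xi$ with $B$ near $I$. Choose $\beta<1$ so small that it holds throughout $\mathcal M_\beta$, and that the offsets in each clump stay uniformly separated. Then $\kappa_j\gtrsim\epsilon^{\lambda-1}$ and $\kappa_j\delta_j\gtrsim\epsilon^\lambda$ throughout $\mathcal M_\beta$.

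If (a) failed, there would be $L_n,C_n\to\infty$ and models $(\tau_n,B_n)$ whose error probabilities stay bounded away from zero. We may assume that $B_n\to B$. The amplitudes $B_n\xi_t$ are almost surely typical for $B\xi$. By Theorem 4.1, applied along $L_n$, the error probabilities given $\xi$ tend to zero. Dominated convergence gives a contradiction.

*A curve of alternatives.* Work in a clump of size $\lambda$ with center $\theta$, and set $\rho_j:=X_{jj}>0$. The map
$$
(\tau,\rho)\mapsto\Big(\sum_j\rho_j\tau_j^n\Big)_{n=0}^{2\lambda-1}
$$
has an invertible Jacobian, namely a confluent Vandermonde matrix with rescaled columns. So there is a smooth curve $(\tau(s),\rho(s))$ through $(\tau,\rho)$ along which the last moment increases by $s$ and the others stay fixed.

We have $\dot\tau(0)\ne0$. Otherwise the first $\lambda$ moments would force $\dot\rho(0)=0$ as well. Keeping the other clumps fixed, we obtain supports $\Omega_s$ with
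$$
\mathrm{md}(\Omega_s,\Omega_0)\gtrsim s\epsilon\qquad\text{for small }s>0. \tag{8.12}
$$

Let $\mathcal V(s):=(\tau_j(s)^n)_{0\le n<\lambda,\,j}$. Let $B_s$ equal $\mathcal V(s)^{-1}\mathcal V(0)$ on the clump and the identity elsewhere. For small $s$, the model $(\Omega_s,B_s)$ belongs to $\mathcal M_\beta$. Put $\Phi_s:=\Phi(\Omega_s)B_s$. In the Taylor expansion of $\phi$ at $\theta$, the terms of order below $\lambda$ cancel, so
$$
\Phi_s-\Phi_0=O(s\epsilon^\lambda). \tag{8.13}
$$

We use the two-point bound. If the observed laws for $s$ and $0$ are within total variation distance $1/2$, then under one of them any estimator has error at least $\mathrm{md}(\Omega_s,\Omega_0)/2$ with probability at least $1/4$.

*Part (b).* Given $\xi$, the two laws are Gaussian with the same covariance. By (8.13), their total variation distance has expectation $O(\sqrt Ls\epsilon^\lambda)$. Take $s=c_0\min\{1,\epsilon^{-\lambda}/\sqrt L\}$ with $c_0$ small, and use (8.12).

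*Part (c).* Take $s=c_0\min\{1,\epsilon^{1-2\lambda}/\sqrt L\}$. The matrix $\mathcal V(s)\operatorname{diag}(\rho(s))\mathcal V(s)^T$ is the Hankel matrix of the fixed moments, so it does not depend on $s$. Since $X$ is diagonal, $B_sXB_s^*$ is therefore diagonal, with entries $\rho_j(s)$ on the clump. Expanding $\phi\phi^*$ at $\theta$ gives
$$
\Phi_sX\Phi_s^*-\Phi_0X\Phi_0^*=O(s\epsilon^{2\lambda-1})=O(c_0L^{-1/2}). \tag{8.14}
$$

Let $\hat X_\xi:=L^{-1}\sum_t\xi_t\xi_t^*$. The law of the noise matrix is invariant under unitary transformations of the time index. Hence $L\hat Y$ has the law of
$$
W+N_sN_s^*,\qquad N_s:=\sqrt L\,\Phi_s\hat X_\xi^{1/2}+\nu\Xi.
$$
Here $W$ is complex Wishart with $n=L-S$ degrees of freedom and scale $\nu^2I$, the matrix $\Xi$ is as in Lemma 3.1, and $W,\Xi,\xi$ are independent. By (8.13), (8.14) and $\hat X_\xi=X+O_P(L^{-1/2})$,
$$
\|N_sN_s^*-N_0N_0^*\|_F\le\big(O(c_0)+o_P(1)\big)\sqrt L.
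$$

The density of $(W-n\nu^2I)/(\nu^2\sqrt n)$ at a Hermitian matrix $U$ is proportional to
$$
\det(I+U/\sqrt n)^{n-M}e^{-\sqrt n\operatorname{tr}U}
$$
on its support. This tends to $e^{-\operatorname{tr}U^2/2}$ locally uniformly. The laws are tight, so they converge in total variation to a nondegenerate Gaussian law.

Translating $W$ by a Hermitian matrix $U'$ therefore changes its law by at most $O(\|U'\|_F/\sqrt L)+o(1)$. Conditioning on $(\xi,\Xi)$, we find that the two laws of $\hat Y$ are within $O(c_0)+o(1)$. Choose $c_0$ small and use (8.12). ∎

### F. Preparation and proof of Theorem 6.1

In the next two lemmas $G\succ0$, and $\eta$ and $\hat\xi$ are as in (2.1). Let $\xi'$ be a second sample from the conditional law of $\xi$ given $\eta$, conditionally independent of $\xi$.

The triple $(\xi,\xi',\eta)$ is stationary. The pairs $(\xi,\eta)$ and $(\xi',\eta)$ are ergodic, because the product of an ergodic process and an i.i.d. process is ergodic. We do not assume that the triple is ergodic.

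**Lemma 8.2.** For every $c\in\mathbb C^S$, almost surely,
$$
\frac1L\sum_{t=1}^L\mathrm{Re}\Big(c^*(\xi_t-\hat\xi_t)\,\overline{c^*(\xi_t'-\hat\xi_t)}\Big)\to0.
$$

*Proof.* By Birkhoff's theorem, the overlap
$$
q:=\lim_{L\to\infty}\frac1L\sum_{t=1}^L\mathrm{Re}\big(c^*\xi_t\,\overline{c^*\xi'_t}\big)
$$
exists almost surely and in $L^1$, and $\mathbb Eq=c^*\Gamma(G)c$. When the product in the lemma is expanded, each of the other three averages tends to $c^*\Gamma(G)c$, by ergodicity of the pairs. It remains to show that $q$ is constant.

Let $\psi:=\arctan q-\mathbb E\arctan q$. This is a bounded, shift-invariant function of $(\xi,\xi')$. Then $\mathbb E[\psi\mid\eta]$ is a shift-invariant function of the ergodic process $\eta$, so it vanishes.

We now vary the single observation $\eta_0$. Let $\eta^\circ:=(\eta_t)_{t\ne0}$, and let $\mu^\circ$ be the conditional law of $\xi$ given $\eta^\circ$. By Bayes' formula, the law of $\xi$ given $\eta$ is proportional to $e^{-\|\eta_0-G^{1/2}\xi_0\|^2}\mu^\circ(d\xi)$. Let $\varsigma$ be the image of the finite signed measure
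$$
\psi(\xi,\xi')\,e^{-\|G^{1/2}(\xi_0-\xi_0')\|^2/2}\,\mu^\circ(d\xi)\,\mu^\circ(d\xi')
$$
under the map $(\xi,\xi')\mapsto G^{1/2}(\xi_0+\xi_0')/2$. It depends only on $\eta^\circ$. By the parallelogram identity, for every bounded measurable $k$,
$$
\mathbb E\Big[\psi\;k\big(G^{1/2}(\xi_0+\xi_0')/2\big)\Bigm|\eta\Big]=c(\eta)\int k(a)\,e^{-2\|\eta_0-a\|^2}\varsigma(da), \tag{8.15}
$$
where $c(\eta)>0$ is a normalizing factor.

For $k=1$ the left side vanishes. Given $\eta^\circ$, the vector $\eta_0$ has a positive density. Hence, for almost every $\eta^\circ$, the convolution of $\varsigma$ with a Gaussian vanishes almost everywhere. Taking Fourier transforms gives $\varsigma=0$. So (8.15) vanishes for every $k$.

Since $G$ is invertible, truncation yields $\mathbb E\big[\psi\,|c^*(\xi_0+\xi_0')|^2\big]=0$. By invariance of $\psi$, the same holds at every time $t$. Averaging over $t$ and passing to the $L^1$ limit gives
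$$
\mathbb E\big[\psi\,(2c^*Xc+2q)\big]=0.
$$
Thus $q$ is uncorrelated with the strictly increasing function $\arctan q$. This forces $q$ to be constant. ∎

The next lemma says that, in a weak additional channel, the amplitudes may be replaced by their conditional means.

**Lemma 8.3.** Let $\Theta_L\to\Theta$ be matrices with $S$ columns. Let the $\tilde n_t$ be i.i.d. standard complex Gaussian vectors, independent of $(\xi,\eta)$. Then the total variation distance between the laws of
$$
\big(\eta,\ (L^{-1/2}\Theta_L\xi_t+\tilde n_t)_{t=1}^L\big)\qquad\text{and}\qquad\big(\eta,\ (L^{-1/2}\Theta\hat\xi_t+\tilde n_t)_{t=1}^L\big)
$$
tends to zero.

*Proof.* Given $(\xi,\eta)$, replacing $\Theta_L$ by $\Theta$ shifts a Gaussian mean by a vector whose expected squared norm tends to zero. So we may assume that $\Theta_L=\Theta$.

Put $m:=L^{-1/2}(\Theta(\xi_t-\hat\xi_t))_{t=1}^L$, and define $m'$ in the same way from $\xi'$. After subtracting a function of $\eta$, we must compare the conditional laws of $m+\tilde n$ and $\tilde n$ given $\eta$.

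By the ergodic theorem, $\|m\|^2$ converges almost surely to a constant $b$. Replace each of $m$ and $m'$ by zero when its squared norm exceeds $b+1$. This changes them only with probability $o(1)$. After this truncation, the $\chi^2$ divergence between the two conditional laws is
$$
\mathbb E\big[\exp(2\,\mathrm{Re}\,m^*m')\mid\eta\big]-1.
$$
The exponent is bounded. It tends to zero in probability, by Lemma 8.2 applied to each row of $\Theta$. So the expected $\chi^2$ divergence tends to zero, and hence so does the total variation distance. ∎

We also use Anderson's lemma [21, Lemma 8.5]: for a loss $\ell$ and a centered Gaussian vector $Z'$, we have $\mathbb E\ell(Z'+a)\ge\mathbb E\ell(Z')$ for all $a$. Consequently $\mathbb E\ell(Z')$ is monotone in the covariance of $Z'$.

*Proof of Theorem 6.1.*

*Step 1: the mixing matrices.* The symbols $\Phi,Q,A,T_0,V_0,D$ refer to $\Omega_L$, and primes refer to $\Omega':=\Omega_{L,h}$. All estimates in this step are uniform for bounded $h$.

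Put $w:=\sqrt LDF_L^{-1/2}h$, so that $\omega_j'=\omega_j+w_j/(\sqrt Ld_j)$. By (8.7),
$$
\frac2{\nu^2}\,w^TJ(V_0,\Gamma^+)w=\|h\|^2. \tag{8.16}
$$
Hence $w$ is bounded, and $\omega'_k-\omega_k=o(\delta_k)$ for every $k$. The product formula for $f_{p_{\Omega'}}$ then gives
$$
\sqrt L\,v(p_{\Omega'})=-w+o(1),\qquad d_j'/d_j\to1. \tag{8.17}
$$

Let $T':=T(p_{\Omega'})=T_0+o(1)$, and define
$$
U:=-T_0^*(T'T_0^*)^{-1}T'\Phi.
$$
By (8.5) and (8.17),
$$
QU=U,\qquad \sqrt L\,U=T_0^*V_0A\operatorname{diag}(w)+o(1).
$$
Also $T'(\Phi+U)=0$. So there is a unique matrix $B_{L,h}$ with $\Phi'B_{L,h}=\Phi+U$.

Let a subscript $[S]$ denote the first $S$ rows. The rows of $\Phi_{[S]}^{-1}$ are the coefficient vectors of the $l_k$. Therefore
$$
\big(l_k(z_j')\big)_{k,j}\,B_{L,h}=I+\Phi_{[S]}^{-1}U_{[S]}=I+O\big(1/(\sqrt L\kappa)\big).
$$
Lemma 8.1(a) gives $B_{L,h}\to I$.

*Step 2: reduction to a linear model.* Under $\mathbb E_{L,h}$ we have $y_t=(\Phi+U)\xi_t+e_t$. The data are equivalent to the two sequences
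$$
(I-Q)y_t=\Phi\xi_t+(I-Q)e_t,\qquad \nu^{-1}V_0^{1/2}T_0y_t=L^{-1/2}\Theta_{L,h}\xi_t+\tilde n_t.
$$
Here the two noises are independent, $\tilde n_t$ is standard, and
$$
\Theta_{L,h}=\nu^{-1}V_0^{1/2}A\operatorname{diag}(w)+o(1).
$$

Fix $r$ and $\alpha>0$. If the support is fixed, let $G:=G_\infty$. Otherwise let $G:=G_\infty+\gamma I$, with $\gamma>0$ so small that $\Gamma(G)\preceq(1+\alpha)\Gamma^+$. In both cases $G\succ0$, and $G\succeq\nu^{-2}\Phi^*\Phi$ for large $L$. The first sequence can then be simulated from $\eta$, by a rule that does not involve $h$. So we may give the estimator all of $\eta$ in its place.

Pass to a subsequence that realizes the lower limit in (a), and on which the linear maps $h\mapsto w$ converge. Then $\Theta_{L,h}\to\Theta_h$, where $\Theta_h$ is linear in $h$. By (8.6) and (8.16),
$$
2\operatorname{tr}(\Theta_h\Gamma^+\Theta_h^*)=\|h\|^2.
$$
By Lemma 8.3, for each $h$ the risk changes by $o(1)$ if the second sequence is replaced by $L^{-1/2}\Theta_h\hat\xi_t+\tilde n_t$.

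The law of $\eta$ does not depend on $h$. Given $\eta$, the new sequence follows a Gaussian linear model in $h$. Its information matrix $\mathcal I_L$ satisfies, almost surely,
$$
h^T\mathcal I_Lh=\frac2L\sum_{t=1}^L\|\Theta_h\hat\xi_t\|^2\ \to\ 2\operatorname{tr}\big(\Theta_h\Gamma(G)\Theta_h^*\big)\le(1+\alpha)\|h\|^2.
$$

*Step 3: part (a).* Regard $F_L^{1/2}(\tilde\Omega-\Omega_L)$ as an estimator of $h$, and give $h$ the prior $N(0,\alpha^{-1}I)$. In the linear model the posterior is Gaussian with covariance $(\mathcal I_L+\alpha I)^{-1}$. By Anderson's lemma, the lower limit of the Bayes risk is at least $\mathbb E\ell\big((1+2\alpha)^{-1/2}Z\big)$.

Restrict the prior to $\|h\|\le r$, and apply dominated convergence to the $o(1)$ terms of Step 2. The lower limit in (a) is then at least
$$
\mathbb E\ell\big((1+2\alpha)^{-1/2}Z\big)-\|\ell\|_\infty\,\mathbb P\big(\|Z\|>r\sqrt\alpha\big).
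$$
Let $r\to\infty$ and then $\alpha\to0$.

*Step 4: part (b).* Let $h_L$ be any bounded sequence. The supports $\Omega_{L,h_L}$ converge to $\Omega_\infty$ and satisfy Assumption 2.5. The amplitudes $B_{L,h_L}\xi_t$ are almost surely typical for $\xi$. By (8.7), (8.17) and $\Gamma^+=\Gamma$,
$$
(1-o(1))F_L\preceq F_L(\Omega_{L,h_L},\Gamma)\preceq(1+o(1))F_L.
$$
Theorem 4.1 and Anderson's lemma show that the upper limit of the risk given $\xi$ is at most $\mathbb E\ell(Z)$, almost surely. Since $\ell$ is bounded, the reverse Fatou lemma completes the proof. ∎

### G. Proof of Theorem 6.2

The inequalities follow from (6.1), (8.6) and (8.7). The $j$th diagonal entry of $F_L(\Omega,\Gamma')$ is a positive multiple of $\Gamma'_{jj}$, and a positive semidefinite matrix with zero diagonal vanishes. So the two equalities are equivalent to $\Gamma=\Gamma_{\rm lin}$ and $\Gamma=X$, respectively.

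*Part (a).* Let $y_t=\Phi\xi_t+e_t$ for $t\in\mathbb Z$, and let $\Sigma_y:=\Phi X\Phi^*+\nu^2I$. We have $\Gamma=\Gamma_{\rm lin}$ if and only if $\mathbb E[\xi_s\mid y]=X\Phi^*\Sigma_y^{-1}y_s$ for all $s$. This holds for i.i.d. $CN(0,X)$ amplitudes.

Conversely, it implies $\mathbb E[e_s\mid y]=\nu^2\Sigma_y^{-1}y_s$. Let $\varphi(u):=\mathbb E\overline{\chi_u(y)}$. By (3.1),
$$
\mathbb E\big[y_s\overline{\chi_u(y)}\big]=-i\,\Sigma_yu_s\,\varphi(u).
$$
Using this identity at $\alpha u$ and its conjugate at $-\alpha u$, for real $\alpha$, we get
$$
\frac d{d\alpha}\varphi(\alpha u)=-2\alpha\Big(\sum_su_s^*\Sigma_yu_s\Big)\varphi(\alpha u).
$$
Hence $\varphi(u)=\exp(-\sum_su_s^*\Sigma_yu_s)$. Dividing by the characteristic function of the noise shows that the $\Phi\xi_t$ are i.i.d. $CN(0,\Phi X\Phi^*)$. Since $\Phi$ is injective, (a) follows.

*Part (b).* Use (2.1) with $G=\nu^{-2}\Phi^*\Phi\succ0$. We have $\Gamma=X$ if and only if $\xi_0$ is almost surely a function of $\eta$.

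Suppose that $\xi$ has zero entropy. We follow Furstenberg's filtering argument. His disjointness theorem [19, Part I] states that a zero-entropy process and an i.i.d. process are independent whenever they are jointly stationary. The case of general alphabets follows from the finite case by quantization.

Let $\xi'$ be as in Section VIII-F, and put $n':=\eta-G^{1/2}\xi'$. Each of $\xi,\xi'$ is then independent of each of $n,n'$. Since $G^{1/2}(\xi_0-\xi_0')=n_0'-n_0$,
$$
\mathbb E\|G^{1/2}(\xi_0-\xi_0')\|^2=\mathbb E\big[(n_0'-n_0)^*G^{1/2}(\xi_0-\xi_0')\big]=0.
$$
Two conditionally independent samples of $\xi_0$ thus agree, so $\xi_0$ is a function of $\eta$.

Conversely, suppose that $\xi_0$ is a function of $\eta$. Let $q_t$ be a quantization of $\xi_t$ with $N$ values, and let $0<\alpha<1/2$. By martingale convergence, for some $k$ a function of $\eta_{t-k},\dots,\eta_{t+k}$ equals $q_t$ with probability at least $1-\alpha$. Fano's inequality, data processing and the Gaussian channel bound show that the entropy of $(q_1,\dots,q_n)$ is at most
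$$
(n+2k)\log\det(I+G^{1/2}XG^{1/2})+n\big(h_2(\alpha)+\alpha\log N\big),
$$
where $h_2$ is the binary entropy function.

Divide by $n$, let $n\to\infty$, and then let $\alpha\to0$. The entropy of $\xi$ is at most
$$
\log\det(I+G^{1/2}XG^{1/2})=\log\det(I+\nu^{-2}\Phi X\Phi^*).
$$
If this holds for every $\nu$, the entropy is zero. ∎

## References

[1] W. Li, Z. Zhu, W. Gao and W. Liao, "Stability and super-resolution of MUSIC and ESPRIT for multi-snapshot spectral estimation," *IEEE Trans. Signal Process.*, vol. 70, 2022. arXiv:2105.14304.

[2] W. Huang and P. Liu, "Stability analysis of single- and multi-snapshot ESPRIT," arXiv:2611.13633, 2026.

[3] Z. Yang, "Nonasymptotic performance analysis of ESPRIT and spatial-smoothing ESPRIT," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[4] P. Stoica and A. Nehorai, "MUSIC, maximum likelihood, and Cramér–Rao bound," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, 1989.

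[5] P. Stoica and A. Nehorai, "Performance study of conditional and unconditional direction-of-arrival estimation," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 38, 1990.

[6] B. Ottersten, M. Viberg and T. Kailath, "Analysis of subspace fitting and ML techniques for parameter estimation from sensor array data," *IEEE Trans. Signal Process.*, vol. 40, 1992.

[7] P. Stoica and K. C. Sharman, "Maximum likelihood methods for direction-of-arrival estimation," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 38, 1990.

[8] J.-P. Delmas and H. Abeida, "Cramér–Rao bounds of DOA estimates for BPSK and QPSK modulated signals," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[9] S. Fortunati, F. Gini and M. S. Greco, "Semiparametric stochastic CRB for DOA estimation in elliptical data model," arXiv:1903.00403, 2019.

[10] W. Zheng and Z. Yang, "Deterministic Cramér–Rao bounds for coherent direction-of-arrival estimation: rank information versus coherence structure," arXiv:2608.22250, 2026.

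[11] M. Viberg, P. Stoica and B. Ottersten, "Array processing in correlated noise fields based on instrumental variables and subspace fitting," *IEEE Trans. Signal Process.*, vol. 43, 1995.

[12] B. Porat and B. Friedlander, "Direction finding algorithms based on high-order statistics," *IEEE Trans. Signal Process.*, vol. 39, 1991.

[13] A. Yeredor, "MUSIC using off-origin Hessians of the second characteristic function," in *Proc. IEEE Workshop on Sensor Array and Multichannel Processing*, 2006.

[14] P. J. Bickel and Y. Ritov, "Efficient estimation in the errors in variables model," *Ann. Statist.*, vol. 15, 1987.

[15] A. W. van der Vaart, "Estimating a real parameter in a class of semiparametric models," *Ann. Statist.*, vol. 16, 1988.

[16] A. Feuerverger and P. McDunnough, "On the efficiency of empirical characteristic function procedures," *J. Roy. Statist. Soc. Ser. B*, vol. 43, 1981.

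[17] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.

[18] J. Barbier, "Overlap matrix concentration in optimal Bayesian inference," *Inf. Inference*, vol. 10, 2021.

[19] H. Furstenberg, "Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation," *Math. Systems Theory*, vol. 1, 1967.

[20] D. Batenkov, G. Goldman and Y. Yomdin, "Super-resolution of near-colliding point sources," *Inf. Inference*, vol. 10, 2021.

[21] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[22] J. Marcinkiewicz, "Sur une propriété de la loi de Gauss," *Math. Z.*, vol. 44, 1939.
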